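# Truth Discovery in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ workers answer $m$ real-valued questions, and that error is measured in a norm chosen by the requester. If the noise is Gaussian and identically distributed, averaging divides the error of one worker by $\sqrt n$, whatever the norm. For other symmetric noise, every weighted average can be as bad as a single worker until $n$ exceeds $m$. We prove that the Gaussian rate is nevertheless attainable, up to logarithms. For every norm on $\mathbb R^m$, an explicit algorithm has expected error $O(\mu\log^3(2m)/\sqrt n)$, where $\mu$ is the workers' mean error. The noise only needs to be independent and symmetric, and its distributions are unknown and may differ among workers. The rate is optimal in every norm up to the logarithmic factor, and some such factor is necessary.

> "This result is, I think, more creditable to the trustworthiness of a democratic judgment than might have been expected."
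> — Francis Galton, *Vox Populi*

## 1 Introduction

Consider volunteers who each draw a heat map of the suspicious tissue in a scan. A report is a vector with one entry per pixel, so the number $m$ of questions is far larger than the number $n$ of volunteers. The application decides how mistakes are counted. It may use the total absolute error, the earth mover's distance between maps of equal mass, or a matrix norm. How many volunteers are needed to recover the true map?

Meir et al. (2023) began a theory of truth discovery that does not depend on the structure of the labels. One of their Anna Karenina principles holds for any distance, provided the noise is symmetric. It places a worker's expected average distance from the others between $\max\{\mu,f_i\}$ and $\mu+f_i$, where $f_i$ is her expected error and $\mu$ is the population mean. This identifies poor workers. It leaves open whether the crowd can get much closer to the truth than a typical member.

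Reweighting the workers, as their algorithm does, cannot always achieve this. Measure error in $\ell_1$, and let each worker err by $\pm1$ on a different question. Every weighted average then has error at least $1$, the error of one worker. The best guarantee we know of that covers all norms comes from comparison with a Euclidean norm. It has order $\mu\sqrt{m/n}$, so it needs as many workers as questions.

We show that exponentially fewer workers suffice.

**Theorem (informal).** *Under symmetric noise, in any norm on $\mathbb R^m$, a crowd of $O(\log^6 (2m)/\gamma^2)$ workers can find the truth to within $\gamma$ times their mean error.*

The algorithm hides the truth among many *decoy* unknowns whose values are zero. It fits all the unknowns together in the given norm, and averages over the choice of hiding place. A single fit may be inaccurate. The analysis shows that the errors of the fits cancel on average, for a reason that holds in all norms.

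### 1.1 Contribution and paper structure

After the definitions in Section 2, we state the main theorem in Section 3. There we also show that its rate is nearly optimal, that weighted averages cannot attain it, and that zero bias cannot replace symmetry.

Section 4 gives the algorithm, which solves polynomially many convex programs. Section 5 analyzes it. Section 6 derives an Anna Karenina principle whose slack vanishes as the crowd grows, and a guarantee against colluding workers.

The contribution is theoretical. The constants are large and we report no experiments.

### 1.2 Related work

**General norms.** Lugosi and Mendelson (2019) gave a mean estimator for an arbitrary norm, with a nearly optimal tradeoff between accuracy and confidence. Depersin and Lecué (2021) and Oliveira and Resende (2023) continued this line. These bounds contain the expected norm of a symmetrized sample mean or of its Gaussian counterpart. In $\ell_1$ that term can remain of order $\mu$ until $n$ has order $m$. Other results exploit a particular geometry, such as uniform convexity (Bartl et al. 2025), or $\ell_p$ norms with bounded covariance (Aden-Ali et al. 2026).

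**Symmetric noise.** Estimating a center of symmetry on the line is classical (Stone 1975). Novikov, Steurer and Tiegel (2023) treat product-like and elliptical distributions in the Euclidean norm. We assume nothing about the dependence among a worker's answers.

**Selection by distances.** Choosing an estimate that is close to most others turns constant confidence into high confidence in any normed space (Nemirovsky and Yudin 1983; Hsu and Sabato 2016; see also Minsker 2015). This preserves accuracy up to a constant but does not improve it. We use it as an auxiliary step.

**Origins of the proof.** Our polynomial argument adapts Pisier's (1980) proof that the Rademacher projection of an $m$-dimensional space has norm $O(\log m)$. The use of Markov's inequality for vector-valued functions of low degree follows Eskenazis and Ivanisvili (2020). Averaging over random subsamples is bagging (Breiman 1996), and artificial regressors appear in variable selection (Wu, Boos and Stefanski 2007). To our knowledge, the decoy design and the resulting bound are new.

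## 2 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^m$, known to the algorithm. We write $\operatorname{avg}$ for a uniform average.

**Noise model.** The ground truth $z\in\mathbb R^m$ is arbitrary. Worker $i$ reports $s_i=z+x_i$. The vectors $x_1,\dots,x_n$ are independent, and $x_i$ has the same distribution as $-x_i$. This includes workers whose types are drawn i.i.d. from a population.

Meir et al. allow more general pairings of opposite reports, and give the reflection $s\mapsto 2z-s$ as their example. Some restriction is needed for $z$ to be identifiable. In the plane with the $\ell_1$ norm, a report uniform on $\{(0,0),(1,1)\}$ meets their definition for both $z=(1,0)$ and $z=(0,1)$.

**Workers' competence.** The *fault* of worker $i$ is $f_i=E\|x_i\|$, and the mean fault is $\mu=\operatorname{avg}_i f_i$. We assume $0<\mu<\infty$, and no higher moments.

**Aggregation.** An algorithm, possibly randomized, maps the reports to an estimate $\hat z$. The best possible guarantee is

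$$R_n(\|\cdot\|)=\inf_{\text{algorithms}}\ \sup_{z,\ \text{noise}}\ \frac{E\|\hat z-z\|}{\mu}.$$

The unweighted mean shows that $R_n\le1$.

**Three classical facts.**

1. *John's theorem* (John 1948). There is an inner product whose norm $|\cdot|$ satisfies $|x|\le\|x\|\le\sqrt m\,|x|$. The dual norm then satisfies $\|\varphi\|_*\le|\varphi|\le\sqrt m\,\|\varphi\|_*$. Only the analysis uses this inner product. For a random vector $G$ we write $|G|_2=(E|G|^2)^{1/2}$.
2. *Markov's inequality* (see Borwein and Erdélyi 1995). A real polynomial $P$ of degree at most $D$ satisfies $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$. Applying linear functionals extends this to coefficients in any normed space.
3. *Hoeffding's decomposition* (Hoeffding 1948). A function $G$ of finitely many independent variables is an orthogonal sum $\sum_W G_W$. The component $G_W$ depends only on the variables in $W$, and has mean zero in each of them.

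## 3 Domain-Independent Bounds

Throughout, let $D=\lceil\log_2(2m)\rceil$.

**Theorem 1 (The Gaussian rate in every norm).** *For every norm on $\mathbb R^m$ and every $n$, Algorithm 1 satisfies*

$$E\|\hat z-z\|\le \frac{C D^3}{\sqrt n}\,\mu ,$$

*where $C$ is an absolute constant. One may take $C=12000$.*

Only the power of the logarithm can be improved.

**Proposition 2.** *There is an absolute constant $c>0$ such that $R_n\ge c/\sqrt n$ in every norm, and*

$$R_n(\ell_\infty^m)\ge c\min\Big\{1,\sqrt{\ln(m+1)/n}\Big\}.$$

The proof is a standard testing argument, given in the appendix.

**Weights are not enough.** The next observation covers the proximity weights of Meir et al., their iterated version, and weights chosen by an oracle.

**Proposition 3.** *In $\ell_1^m$ with $n\le m$, there is symmetric noise for which every point $\sum_i\lambda_is_i$ with $\sum_i\lambda_i=1$ has error at least $\mu$.*

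*Proof.* Let $x_i$ be the $i$th basis vector with a random sign. Then $\mu=1$ and the error is $\sum_i|\lambda_i|\ge1$. ∎

**Zero bias is not enough.** Let $z$ be a probability vector, and let each worker report the $j$th basis vector with probability $z_j$. The reports are unbiased and have $\ell_1$ fault at most $2$. Yet estimating $z$ to within a small constant takes $\Omega(m)$ reports, for any algorithm (Han, Jiao and Weissman 2015). The two assumptions studied by Meir et al., zero bias and symmetry, therefore differ exponentially in the crowd they require.

## 4 Aggregation

Symmetry gives us one free resource. For two workers, $(s+s')/2$ equals $z$ plus noise, while $(s-s')/2$ is pure noise *with the same distribution*. We can thus simulate a regression in which $z$ is any one of many unknowns and the rest are zero. The distribution of the noise does not depend on which unknown we choose.

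**The design.** Set $k=4D^2$, and let $t$ be the largest power of two with $150kt^2\le n$. If no such $t\ge k$ exists, we simply return the unweighted mean. Assume from now on that $t\ge k$.

Let $\mathbb F$ be the field with $t$ elements, and fix $K\subseteq\mathbb F$ of size $k$. The *blocks* are the $kt$ elements of $K\times\mathbb F$. The *lines* are the $t^2$ sets

$$g=\{(a,\,w+ra):a\in K\},\qquad r,w\in\mathbb F,$$

and $r(g)=r$ is the slope of $g$. Each block lies on $t$ lines, one of each slope. Two distinct lines share at most one block.

Fix a Hadamard matrix $(h_{rj})$, with rows $h_r\in\{\pm1\}^t$ indexed by $r\in\mathbb F$ and columns $j\in[t]$. There is one unknown $\beta_g\in\mathbb R^m$ for each line, and one observation for each pair $(b,j)$ of a block and a column. The design is

$$(A\beta)_{bj}=\sum_{g\ni b}h_{r(g)j}\,\beta_g .$$

The rows $h_r$ are orthogonal, so for every block $b$ and all vectors $\varphi_g$,

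$$\sum_{g\ni b}\langle\varphi_g,\beta_g\rangle=\operatorname{avg}_j\Big\langle\sum_{g\ni b}h_{r(g)j}\varphi_g,\ (A\beta)_{bj}\Big\rangle. \tag{1}$$

Taking $\varphi=\beta$ and summing over the blocks gives

$$\operatorname{avg}_g|\beta_g|^2=\frac1t\operatorname{avg}_{b,j}|(A\beta)_{bj}|^2. \tag{2}$$

In particular, $A$ is injective.

**The fit.** Given observations $y$, let $\hat\beta(y)$ minimize the convex function $\sum_{b,j}\|y_{bj}-(A\beta)_{bj}\|^2$. Among the minimizers, take the unique one whose residual has the smallest sum of squared coordinates. Then

$$\hat\beta(y+A\beta)=\hat\beta(y)+\beta,\qquad\hat\beta(-y)=-\hat\beta(y). \tag{3}$$

Comparing with $\beta=0$ and using the triangle inequality,

$$\operatorname{avg}_{b,j}\|(A\hat\beta(y))_{bj}\|^2\le4\operatorname{avg}_{b,j}\|y_{bj}\|^2. \tag{4}$$

We use nothing else about the fit. A solver that is accurate within a constant factor also suffices, with a larger $C$. To keep (3), apply it to the ordinary least squares residual and take the odd part of its output.

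**Algorithm 1 (Decoy truth discovery).**

1. Draw $150kt^2$ distinct workers in uniformly random order and split them into triples. From each triple keep the report with the smallest average distance to the other two, breaking ties by position.
2. Arrange the $50kt^2$ kept reports in pairs $(s_{b\ell j},s'_{b\ell j})$, indexed by a block $b$, a *panel* $\ell\in[25]$ and a column $j\in[t]$.
3. Run $mt$ independent rounds. In each round draw, uniformly and independently, a *target* line $g$ and, for every block $b$, a panel $\ell_b$ and a sign $\sigma_b$. Set
$$y_{bj}=\begin{cases}h_{r(g)j}\,(s_{b\ell_bj}+s'_{b\ell_bj})/2,&b\in g,\\ \sigma_b\,(s_{b\ell_bj}-s'_{b\ell_bj})/2,&b\notin g,\end{cases}$$
and record $\hat\beta_g(y)$.
4. Return the mean $\hat z$ of the recorded vectors.

Step 1 is the average-proximity heuristic. Its role here is to supply a second moment.

**Lemma 4.** *Given the random order, the noise vectors of the kept reports are independent and symmetric. Averaged over the order, each has expected squared norm at most $36\mu^2$.*

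*Proof.* Reflecting a triple about $z$ preserves its distribution and its pairwise distances, and so preserves the selected position. This gives symmetry. Independence holds because the triples are disjoint.

Let $\rho$ be the middle one of the three errors. Two of the reports are within $\rho$ of $z$, so the shortest side of the triangle is at most $2\rho$. The kept report is opposite a longest side, so it is an endpoint of a shortest side. Its error is therefore at most $3\rho$.

Also $\rho^2\le\sum\|x_i\|\|x_{i'}\|$, summed over the three pairs in the triple. A random pair of distinct workers has $E[f_if_{i'}]\le\mu^2n/(n-1)$. The expected squared error is thus at most $27\mu^2n/(n-1)\le36\mu^2$. ∎

Our main technical result concerns the remaining steps.

**Theorem 5.** *Fix any $50kt^2$ vectors, and let $\nu^2$ be their average squared norm. Suppose that the noise vectors of the kept reports are these vectors multiplied by independent uniform signs. Then Steps 2–4 return $\hat z$ with $E\|\hat z-z\|\le40D^2\nu/t$.*

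*Proof of Theorem 1.* If the algorithm returns the unweighted mean, then $n<150k(2k)^2=38400D^6$. The claimed bound then exceeds $\mu$, so it holds.

Otherwise $t\ge\sqrt n/(49D)$. By Lemma 4, multiplying the kept noise vectors by independent signs does not change their joint distribution. Condition on the vectors and apply Theorem 5. Since $E\nu\le6\mu$, the expected error is at most $40\cdot6\cdot49\,D^3\mu/\sqrt n$. ∎

## 5 Analysis of the Decoy Regression

This section proves Theorem 5. Write the noise of the pair $(b,\ell,j)$ as $(\varepsilon_{b\ell j}x_{b\ell j},\ \varepsilon'_{b\ell j}x'_{b\ell j})$, with the vectors fixed. Let $\varepsilon$ denote the collection of all the signs. All probability spaces below are finite.

### 5.1 One regression for all targets

A *state* of block $b$ is a triple $\omega_b=(\ell_b,u_b,v_b)\in[25]\times\{\pm1\}^t\times\{\pm1\}^t$. A list $\omega$ of states, one per block, defines a noise array and its fit:

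$$\xi(\omega)_{bj}=\tfrac12\big(u_{bj}x_{b\ell_bj}+v_{bj}x'_{b\ell_bj}\big),\qquad e(\omega)=\hat\beta(\xi(\omega)).$$

Expectations of functions of $\omega$ are taken under the uniform distribution. Put $R^2=\operatorname{avg}_{b,j}E\|(Ae)_{bj}\|^2$. By (4) and convexity, and by (2),

$$R\le2\nu,\qquad \operatorname{avg}_g|e_g|_2^2\le R^2/t. \tag{5}$$

There are three *modes* for generating $\omega_b$ from the signs of block $b$. Below, $\ell$ is a uniform panel, $\sigma$ is a uniform sign, and $\circ$ is the entrywise product.

- *Signal mode with slope $r$:* $\omega_b=(\ell,\ h_r\circ\varepsilon_{b\ell},\ h_r\circ\varepsilon'_{b\ell})$.
- *Noise mode:* $\omega_b=(\ell,\ \sigma\varepsilon_{b\ell},\ -\sigma\varepsilon'_{b\ell})$.
- *Blank mode:* $\omega_b$ is uniform and independent of the signs.

The state is uniformly distributed in every mode.

A round with target $g$ uses signal mode with slope $r(g)$ on the blocks of $g$, and noise mode elsewhere. Its observations are $y=A\beta+\xi(\omega)$, where $\beta_g=z$ and all other unknowns are zero. By (3), the round records $z+e_g(\omega)$. Thus the errors for all the targets are coordinates of the same function $e$.

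Let $\bar e(\varepsilon)$ be the expected error of a round given $\varepsilon$. The rounds are conditionally i.i.d., so John's theorem and (5) give

$$E\|\hat z-z-\bar e\|\le\sqrt m\,\Big(\frac{R^2/t}{mt}\Big)^{1/2}=\frac Rt. \tag{6}$$

It remains to bound $E\|\bar e\|$.

### 5.2 Test functions

By (3), $\bar e$ is an odd function of $\varepsilon$. Choose an odd function $F(\varepsilon)$ with $\|F\|_*\le1$ and $\langle F,\bar e\rangle=\|\bar e\|$. Note that $|F|_2^2\le m$.

Each mode defines an operator $\psi\mapsto E[\psi\mid\omega_b]$, from functions of the block's signs to functions of its state. Call these operators $M_r$ (signal), $M_\circ$ (noise) and $M_*$ (blank). Hoeffding decompositions below treat each block as one variable.

**Lemma 6 (Damping).** *Let $\mathbf M$ be a tensor product over a set of blocks, in which each factor is a convex combination of mode operators. Then $\mathbf M$ is positive, fixes constants and preserves means. It maps each component $G_W$ to a component with the same index $W$, and*

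$$|\mathbf MG_W|_2\le5^{-|W|}|G_W|_2 .$$

*In particular, $\mathbf M$ has norm at most $1/5$ on functions of mean zero.*

*Proof.* Consider one block and one mode $M$. As a conditional expectation, $M$ is positive and fixes constants. It preserves means because the state is uniform.

Let $\psi$ have mean zero, and let $\psi_\ell$ be its conditional expectation given the signs in panel $\ell$. The panels are independent, so $\sum_\ell|\psi_\ell|_2^2\le|\psi|_2^2$. On the states with first entry $\ell$, the function $M\psi$ is a conditional expectation of $\psi_\ell$. Hence $|M\psi|_2^2\le\frac1{25}\sum_\ell|\psi_\ell|_2^2\le\frac1{25}|\psi|_2^2$.

These properties pass to convex combinations, and tensoring gives the claim. ∎

For $\tau\in[0,1]$ let $M_{r,\tau}=\tau M_r+(1-\tau)M_*$. For a line $g$, define

$$\varphi_g^\tau=\Big(\bigotimes_{b\in g}M_{r(g),\tau}\otimes\bigotimes_{b\notin g}M_\circ\Big)F .$$

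For $b\in g$, define $\varphi^\tau_{g,b}$ in the same way, but with $M_*$ as the factor at $b$. Set

$$p(\tau)=\operatorname{avg}_gE\langle\varphi^\tau_g,e_g\rangle,\qquad q(\tau)=\operatorname{avg}_g\operatorname{avg}_{b\in g}E\langle\varphi^\tau_{g,b},e_g\rangle .$$

In a round with target $g$ we have $\varphi_g^1=E[F\mid\omega]$. Therefore

$$p(1)=E\langle F,\bar e\rangle=E\|\bar e\|. \tag{7}$$

We first bound $q$, and then recover $p$ from it.

### 5.3 The lines through a block

Each of the $t$ test functions through a block has dual norm at most $1$. The key fact is that their signed sums are bounded independently of $t$.

**Lemma 7.** *For every block $b$, every $\tau\in[0,1]$ and all signs $\eta_g$,*

$$\Big(E\Big\|\sum_{g\ni b}\eta_g\varphi^\tau_{g,b}\Big\|_*^2\Big)^{1/2}\le8D^2 .$$

*Proof.* Separating the two signs, it suffices to bound $\sum_{g\in\mathcal L}\varphi^\tau_{g,b}$ by $4D^2$, for any set $\mathcal L$ of lines through $b$.

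The sets $g\setminus\{b\}$, for $g\in\mathcal L$, are disjoint. Let $S_g$ and $N_g$ be the tensor products over $g\setminus\{b\}$ of $M_{r(g),\tau}$ and of $M_\circ$, respectively. Define a polynomial in $\rho$ by

$$Q(\rho)=\Big(M_*\otimes\bigotimes_{g\in\mathcal L}\big(\rho S_g+(1-\rho)N_g\big)\otimes\bigotimes_{\text{other blocks}}M_\circ\Big)F=\sum_{d\ge0}\rho^dQ_d ,$$

where the factor $M_*$ acts on $b$. It has three properties.

*The linear coefficient.* The noise and blank modes are unchanged when all the signs of a block are negated. Since $F$ is odd, $Q(0)=0$. The product rule then gives $Q_1=\sum_{g\in\mathcal L}\varphi^\tau_{g,b}$.

*Real $\rho$.* For $\rho\in[0,1]$ the operator is positive and fixes constants. So every value of $Q(\rho)$ is a convex combination of values of $F$, and $\|Q(\rho)\|_*\le1$ pointwise.

*Complex $\rho$.* Let $|\rho|=2$. The operator $\rho S_g+(1-\rho)N_g$ fixes constants and preserves means. By Lemma 6, its norm on functions of mean zero is at most $(|\rho|+|1-\rho|)/5\le1$. It is therefore a contraction between complex $L_2$ spaces, and so is the whole tensor product. Hence $|Q(\rho)|_2\le\sqrt m$, and Cauchy's formula gives $|Q_d|_2\le2^{-d}\sqrt m$.

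Now work in the norm $(E\|\cdot\|_*^2)^{1/2}$, which is at most $|\cdot|_2$. On $[0,1]$, the terms of degree above $D$ contribute at most $2^{-D}\sqrt m\le1$. The truncation of $Q$ to degree $D$ thus has norm at most $2$ there. By Markov's inequality, its derivative at $0$, which is $Q_1$, has norm at most $4D^2$. ∎

Apply (1) with $\beta=e$ and $\varphi_g=\varphi^\tau_{g,b}$, and sum over the $kt$ blocks. There are $kt^2$ incident pairs $(g,b)$, so

$$q(\tau)=\frac1t\operatorname{avg}_{b,j}E\Big\langle\sum_{g\ni b}h_{r(g)j}\varphi^\tau_{g,b},\ (Ae)_{bj}\Big\rangle .$$

Lemma 7 and the Cauchy–Schwarz inequality yield

$$\max_{[0,1]}|q|\le8D^2R/t. \tag{8}$$

### 5.4 Restoring the omitted block

**Lemma 8.** $\ p(1)\le2\max_{[0,1]}|q|+3R/t$.

*Proof.* Write $F=\sum_WF_W$, and let $\mathbf M_g$ be the operator that defines $\varphi_g^1$. The operator $M_{r,\tau}$ fixes constants and acts as $\tau M_r$ on functions of mean zero. Therefore

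$$\varphi_g^\tau=\sum_W\tau^{|W\cap g|}\,\mathbf M_gF_W ,$$

and $\varphi^\tau_{g,b}$ is the same sum without the terms for which $b\in W$. Define

$$p_d=\operatorname{avg}_gE\Big\langle\sum_{|W\cap g|=d}\mathbf M_gF_W,\ e_g\Big\rangle .$$

Each line has $k$ blocks, so

$$p(\tau)=\sum_{d=0}^kp_d\tau^d,\qquad q(\tau)=\sum_{d=0}^k\Big(1-\frac dk\Big)p_d\tau^d. \tag{9}$$

Next we show that the coefficients decay. A random line meets $W$ with probability at most $|W|/t$. For $d\ge1$, Lemma 6 and orthogonality give

$$\operatorname{avg}_g\Big|\sum_{|W\cap g|=d}\mathbf M_gF_W\Big|_2^2\le\sum_{|W|\ge d}\frac{|W|}t\,25^{-|W|}\,|F_W|_2^2\le\frac{4^{-d}m}t .$$

Together with (5) and Cauchy–Schwarz, this gives $|p_d|\le2^{-d}\sqrt m\,R/t$. Hence $\sum_{d>D}|p_d|\le R/t$.

Let $\tilde p$ and $\tilde q$ be the truncations of $p$ and $q$ to degree $D$. On $[0,1]$ they differ from $p$ and $q$ by at most $R/t$. By (9), $\tilde p=\tilde q+\tau\tilde p'/k$. Markov's inequality and $k=4D^2$ now give

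$$\max_{[0,1]}|\tilde p|\le\max_{[0,1]}|\tilde q|+\tfrac12\max_{[0,1]}|\tilde p| .$$

Thus $p(1)\le R/t+2\big(\max_{[0,1]}|q|+R/t\big)$. ∎

*Proof of Theorem 5.* By (7), (8) and Lemma 8, $E\|\bar e\|\le(16D^2+3)R/t$. Adding (6) and using $R\le2\nu$,

$$E\|\hat z-z\|\le20D^2R/t\le40D^2\nu/t .\qquad∎$$

## 6 Fault Estimation and Collusion

**Estimating competence.** Average proximity locates a worker's fault in an interval whose length can be $\mu$, however many workers there are. Distance from $\hat z$ removes this slack.

**Corollary 9 (Anna Karenina principle with vanishing slack).** *Let $\hat f_i=\|s_i-\hat z\|$. In every norm,*

$$E\max_i\big|\hat f_i-\|s_i-z\|\big|\le CD^3\mu/\sqrt n .$$

*In particular, $|E\hat f_i-f_i|\le CD^3\mu/\sqrt n$ for every worker.*

*Proof.* By the triangle inequality, the maximum is at most $\|\hat z-z\|$. ∎

**Colluding workers.** Meir et al. note that a group submitting similar reports can raise its own weight. The standard median argument limits the influence of such a group.

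**Corollary 10.** *Suppose an adversary sees all the reports and then replaces up to $a$ of them. Let $0<\delta\le1/2$, and suppose that $J=\lceil10a+13\ln(1/\delta)\rceil\le n$. There is an algorithm, given $a$ and $\delta$, whose error with probability at least $1-\delta$ is*

$$O\Big(\mu D^3\sqrt{\frac{a+\ln(1/\delta)}n}\Big).$$

*Proof.* Run Algorithm 1 independently on $J$ disjoint batches of $\lfloor n/J\rfloor$ workers. Return the batch estimate $y$ with the smallest average distance to the others.

The mean faults of the batches average to at most $2\mu$. Put $\rho=20CD^3\mu/\sqrt{\lfloor n/J\rfloor}$. On the uncorrupted data, Theorem 1 shows that the expected fraction of estimates with error above $\rho$ is at most $1/10$. By Hoeffding's inequality, this fraction is at most $3/10$, except with probability $e^{-0.08J}\le\delta$. The adversary changes at most $J/10$ batches. So at least $3/5$ of the estimates are *good*, meaning within $\rho$ of $z$.

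Let $y'$ be good and put $\Delta=\|y-y'\|$. Moving from $y'$ to $y$ increases the distance to each good estimate by at least $\Delta-4\rho$. It decreases every other distance by at most $\Delta$. If $\Delta>12\rho$, then $\frac35(\Delta-4\rho)>\frac25\Delta$, which contradicts the choice of $y$. Hence $\|y-z\|\le13\rho$. ∎

## 7 Conclusion

Under symmetric noise, the choice of norm changes the best worst-case accuracy of a crowd by at most a factor of $O(\log^3(2m))$. This holds although weighted averages can need a crowd as large as the number of questions. One procedure works in all norms, and it accesses the norm only through distances and a convex fit.

Several questions remain. The optimal power of $\log m$ lies between $1/2$ and $3$, and we do not know whether $\ell_\infty$ is the hardest norm. Our benchmark is the mean fault, so we do not compete with an oracle who knows a few exceptional workers. Finally, the algorithm adds and subtracts reports. Rankings and text would need both a suitable notion of symmetry and a different way to make decoys.

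## Appendix: Proof of Proposition 2

Suppose that $v_1,\dots,v_d$ satisfy $\|\sum_lc_lv_l\|=\max_l|c_l|$ for all coefficients. Every norm admits $d=1$, and $\ell_\infty^m$ admits $d=m$. By Hahn–Banach, the coordinate functionals on their span extend with norm $1$.

Let each worker's noise have i.i.d. coordinates in this basis, with density $\cos^2(\pi u/2)$ on $[-1,1]$. Then $\mu\le1$. Let the coordinates of $z$ be $\pm\theta$, with independent uniform signs, where

$$\theta^2=\min\Big\{\frac1{10},\ \frac{\ln(d+1)}{20n}\Big\}.$$

The derivative of the square root of the density has squared $L_2$ norm $\pi^2/4$. So the Hellinger affinity between its shifts by $\theta$ and by $-\theta$ is at least $1-\pi^2\theta^2/2\ge e^{-10\theta^2}$.

Any test between two equally likely distributions errs with probability at least a quarter of their squared affinity. With $n$ reports, each sign is therefore guessed wrongly with probability at least

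$$\tfrac14e^{-20n\theta^2}\ge\frac1{4(d+1)}.$$

The $d$ testing problems are independent. Hence all the signs are guessed correctly with probability at most $(1-\frac1{4(d+1)})^d\le e^{-1/8}$. An estimate with error below $\theta$ determines all the signs, so $R_n\ge(1-e^{-1/8})\theta$. ∎
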